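# Partially Upgraded Distributed Observers for Quasilinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed observer with linear correction terms is upgraded at only some of its $N$ nodes. All nodes must reconstruct the plant state in finite time, for every time-varying nonlinearity in a Hölder class of homogeneity degree $\mu<0$. It is proved that any continuous finite-dimensional upgrade achieving this involves more than $|\mu|N$ nodes, however dense the graph and however small the Hölder constant. It also requires $\mu>-1/(\tilde n+d)$, where $\tilde n$ is the observability index and $d$ is the largest distance from the upgraded set. If the upgraded nodes pool their data, this inequality is sufficient on bidirectional graphs under rank conditions on the links and sensors, and the design is fixed-time and input-to-state stable. With pooled data and $\tilde n=1$, the least fraction of upgraded nodes on large paths, directed cycles and grids tends to $1/(\lceil 1/|\mu|\rceil-1)$.

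**Keywords:** distributed observer, Hölder condition, generalized homogeneity, fixed-time stability, controllability index.

## 1 Introduction

A linear distributed observer combines local output injection with a consensus term (Kim et al. 2016, Han et al. 2019). For linear plants, a single node can take charge of the whole network. Park & Martins (2017) and Wang & Morse (2018) enlarge the state of only one node, and the latter assign the entire error spectrum in this way.

Designs with non-asymptotic convergence modify every node. This is the case for the finite-time observer of Silm et al. (2019), the kernel-based observer of Ge et al. (2023), the prescribed-time observer of de Heij et al. (2025) and the distributed differentiator of Aldana-López et al. (2025). The pinning protocols of Sun et al. (2019) control few agents, but make the coupling nonlinear throughout the graph.

Hölder nonlinearities are treated by the centralized observers of Andrieu et al. (2008) and Bernard et al. (2017). Li et al. (2024) bring them to the distributed setting by *upgrading* a linear observer to a homogeneous one, following an idea of Wang et al. (2021). Their observer is continuous for degrees $\mu>-1/\tilde n$, and they prove convergence for $\mu$ near zero and a small Hölder constant. Again, all nodes are modified.

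This paper asks how many nodes such an upgrade has to touch, when the others keep their linear correction terms. We are not aware of earlier work on this question. The upgrade must be continuous and must work for the whole Hölder class. The answer has three parts.

- More than $|\mu|N$ nodes are needed on every graph, and $\mu>-1/(\tilde n+d)$ is necessary (Theorem 1). Some sets fail for every $\mu<0$, although they suffice for the linear plant (Theorem 2 and Section 6).
- With pooled data, bidirectional links and two rank assumptions, $\mu>-1/(\tilde n+d)$ is sufficient for any Hölder constant (Theorem 3). Each hop of unmodified nodes then costs exactly as much as one unit of the observability index.
- With pooled data, the bounds determine the asymptotic fraction of upgraded nodes on paths, directed cycles and grids, if $\tilde n=1$ or if few nodes have sensors (Corollary 3).

The design uses the bi-limit homogeneity of Andrieu et al. (2008). The lower bounds build an unfavorable nonlinearity along the trajectory, a strategy familiar from the study of feedback limitations (Xie & Guo 2000). The new difficulty is that all nodes share the same nonlinearity. Distance partitions and zero forcing are established tools for linear network controllability (Zhang et al. 2014, Monshizadeh et al. 2014), and the sets in Theorem 2 are weighted analogues of those on which zero forcing stalls.

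Section 2 collects the tools and Section 3 states the problem. Section 4 explains the basic idea, Section 5 contains the main results, and Section 6 gives examples.

*Notation.* $|\cdot|$ is the maximum norm of a vector or the cardinality of a set; $\overline{1,n}=\{1,\dots,n\}$; $\otimes$ is the Kronecker product; $\mathcal A[X,Y]$ is the submatrix with rows $X$ and columns $Y$. ISS means input-to-state stable (Sontag 1989). Fixed-time stable means Lyapunov stable with all solutions vanishing after a time independent of the initial state. Solutions need not be unique, and stability statements concern all of them.

## 2 Preliminaries

### 2.1 Graph Theory

The graph is strongly connected, with nodes $\mathcal V=\overline{1,N}$, nonnegative adjacency matrix $\mathcal A=\{a_{ij}\}$, no self-loops, and Laplacian $\mathcal L$. Node $j$ sends to node $i$ if $a_{ij}>0$. The graph is *bidirectional* if $a_{ij}>0$ implies $a_{ji}>0$.

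For a nonempty $S\subseteq\mathcal V$, let $\mathcal V_l$, $l=\overline{0,d}$, be the nonempty sets of nodes at directed distance $l$ *from* $S$. Let $\mathcal V^*_l$, $l=\overline{0,d^*}$, be those at distance $l$ *to* $S$. The two partitions coincide on a bidirectional graph.

**Definition 1.** The set $S$ is *layered* if $\mathcal A[\mathcal V_{l+1},\mathcal V_l]$ has full row rank for $0\le l<d$, and $\mathcal A[\mathcal V^*_l,\mathcal V^*_{l+1}]$ has full column rank for $1\le l<d^*$.

### 2.2 Generalized Homogeneity

Let $G\ge1$ be an integer, let $-1/G<\mu<0$, and put
$$r_g=1+(g-1)\mu ,$$
so that $r_1>\dots>r_{G+1}>0$. A *grading* assigns a grade in $\overline{1,G}$ to each coordinate of a vector $z$. The subvector of grade $g$ is $z^{(g)}$. A square matrix $J$ is *graded* if $(Jz)^{(g)}$ depends only on $z^{(g+1)}$, with $(Jz)^{(G)}=0$. Such a matrix is nilpotent.

A continuous function $\varphi$ is homogeneous in the $0$-limit, with weights $\omega_i$ and degree $p>0$, if $\rho^{-p}\varphi(\rho^{\omega_1}z_1,\rho^{\omega_2}z_2,\dots)$ tends to a nonzero function as $\rho\to0$, uniformly on compact sets that avoid the origin. Since $p>0$, the convergence is then uniform on bounded sets. A vector field has degree $\mu$ if its $i$-th component has degree $\omega_i+\mu$. The $\infty$-limit is defined likewise.

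Call a vector field $f$ *stable in the bi-limit* if it has degree $\mu$ for the weights $r_g$ in the $0$-limit, has degree $1$ for the weights $g$ in the $\infty$-limit, and the origin is globally asymptotically stable for $f$ and for both limit fields.

**Lemma 1** (Andrieu et al. 2008, Sections 3 and 4, Theorem 2.20).

*(a) Let the coordinates of the chain $\dot z_1=z_2,\dots,\dot z_{\ell-1}=z_\ell$, $\dot z_\ell=0$ have consecutive increasing grades. The chain can be made stable in the bi-limit by adding a continuous function of $z$ to the last equation. The same can be done by adding continuous functions of $z_1$ to all equations.*

*(b) Let $f$ be stable in the bi-limit and $p=G+1$. There is a proper, positive definite $C^1$ function $V$ whose partial derivatives are homogeneous in both limits, of degree $p$ minus the weight of the coordinate. The product $\nabla V f$ is negative definite, and so are the products of the corresponding limits.*

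The cited paper normalizes the last weight to one and requires degrees in $(-1,1/(\ell-1))$. If $g\ge\ell$ is the last grade of the chain, our normalized degrees are $\mu/r_g$ and $1/g$, which lie in that interval.

The next lemma is a standard domination argument in graded form. It is proved in the Appendix.

**Lemma 2.** *Let $J$ be graded and $K>0$. Let each column of $E$ and each row of $Q$ be supported on a single grade. Consider*
$$\dot z=Jz+E\phi(z+\eta)+\psi\qquad\text{and}\qquad \dot z=Jz+\phi(Qz+\eta)+\psi, \tag{1}$$
*where the measurable signal $\psi$ satisfies*
$$|\psi^{(g)}|\le K\sum_{j\le g}\Big(|z^{(j)}|+|z^{(j)}|^{r_{g+1}/r_j}\Big)+|\varpi|,\qquad g=\overline{1,G}. \tag{2}$$
*If $(J,E)$ is controllable (resp., $(J,Q)$ is observable), then there is a continuous $\phi$ for which the first (resp., second) system is ISS with respect to $(\eta,\varpi)$, and fixed-time stable when these inputs vanish. Neither $\phi$ nor the stability estimates depend on $\psi$.*

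## 3 Problem Statement

The plant and its sensors are
$$\dot x=Ax+Bu+\gamma(t,x)+q_x,\qquad y_i=C_ix+q_{y,i},\quad i\in\mathcal V, \tag{3}$$
where $x\in\mathbb R^n$, the input $u$ is known and locally bounded, and $q=(q_x,q_y)$ is a bounded perturbation. The matrix $C$ stacks all $C_i$, while $C_S$ and $y_S$ stack those with $i\in S$. The number of nodes with $C_i\ne0$ is $N_y$.

**Assumption 1.** The pair $(A,C)$ is observable, with observability index $\tilde n$.

This assumption is in force throughout. We use staircase coordinates $x=(x^1,\dots,x^{\tilde n})$. In them, $\ker C=\{x^1=0\}$, the blocks $A_{k,k+1}$ are injective, and $A_{kj}=0$ for $j>k+1$. Let $A_0$ be the matrix that keeps only the blocks $A_{k,k+1}$.

Fix $-1/\tilde n<\mu<0$ and $\tau>0$. The class $\mathcal H(\mu,\tau)$ consists of the continuous functions $\gamma$ such that, for all $t,x,x'$,
$$|\gamma^k(t,x)-\gamma^k(t,x')|\le\tau\sum_{j\le k}|x^j-x'^j|^{r_{k+1}/r_j},\qquad k=\overline{1,\tilde n}. \tag{4}$$
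For $\tilde n=1$, this is the usual Hölder condition with exponent $1+\mu$. In general, (4) maps block errors of order $\rho^{r_j}$ to increments of order $\tau\rho^{r_k+\mu}$. It therefore implies the finite-time condition of Li et al. (2024) for the dilation generated by $\mathrm{diag}\{r_kI\}$, with a constant proportional to $\tau$. Our lower bounds hold for every $\tau>0$, so they apply to their class too.

The nodes run
$$\dot{\hat x}_i=A\hat x_i+Bu+\gamma(t,\hat x_i)+H_i(C_i\hat x_i-y_i)+\nu\sum_ja_{ij}(\hat x_j-\hat x_i)+v_i, \tag{5}$$
with arbitrary given gains $H_i$ and $\nu>0$. The nodes outside a nonempty set $S$ are *legacy nodes*, for which $v_i=0$.

**Definition 2.** An *upgrade on $S$* is a system
$$(v,\dot w)=\xi\big(t,w,\hat x,y,u,\gamma(t,\cdot)\big),\qquad v=(v_i)_{i\in S}, \tag{6}$$
where $w$ is finite-dimensional and $\xi$ is continuous. The last argument carries the topology of locally uniform convergence. The upgrade is *exact* if, for $q=0$, $u=0$ and every $\gamma\in\mathcal H(\mu,\tau)$, each maximal solution is defined for all $t\ge0$ and satisfies $\hat x_i(t)=x(t)$ for all $i$ and all large $t$. The set $S$ is *admissible* if an exact upgrade on $S$ exists.

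The definition is deliberately generous. An upgrade may read all estimates and outputs, evaluate the current nonlinearity anywhere, and replace the right-hand side of (5) on $S$ by any continuous one. The observers of Li et al. (2024) are upgrades on $S=\mathcal V$. Our design will use only *pooled data*: $y_S$, the estimates of the nodes in $S$, and the estimates which these nodes receive.

The errors $e_i=\hat x_i-x$ satisfy
$$\dot e=Me+\Gamma+Ev+Dq,\qquad M=I_N\otimes A+\mathrm{diag}\{H_iC_i\}-\nu\mathcal L\otimes I_n, \tag{7}$$
where $\Gamma_i=\gamma(t,x+e_i)-\gamma(t,x)$, the matrix $E$ inserts $v$ at the nodes of $S$, and $D$ is constant. We write
$$\mathcal K_\ell=\mathrm{Im}(E,ME,\dots,M^{\ell-1}E),\qquad m=\lceil1/|\mu|\rceil-\tilde n\ge1 .$$

Our *first aim* is to find conditions that every admissible set satisfies. The *second aim* is a fixed-time, ISS design that matches them.

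## 4 Basic Idea

Take a scalar plant and a node at distance $d$ from $S$. A term of Hölder exponent $1+\mu$ can move its error from rest like $t^{1/|\mu|}$. A continuous correction starts from zero and passes through $d+1$ integrators, so its effect is $o(t^{d+1})$. This suggests that the correction arrives too late unless $d+1<1/|\mu|$.

On a dense graph no node is far from $S$. If $S$ is small, however, some combination $c^\top e$ is still many integrations away from $v$. To exploit this, the nonlinearity must push $c^\top e$ outward. Its values at different nodes cannot be chosen separately, and the upgrade may move individual errors on scales much larger than $c^\top e$. The following lemma gives a push that works for every configuration of the errors.

Let $\mathcal B_k$ be the space of vectors $c\in\mathbb R^{Nn}$ with $c_i^j=0$ for all nodes $i$ and all blocks $j<k$. Write $c_{i,p}$, $p=\overline{1,n}$, for the scalar entries. Define
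$$\Phi_p(s)=\sum_ic_{i,p}\big(\mathbf 1_{0<s<e_{i,p}}-\mathbf 1_{e_{i,p}<s<0}\big),\qquad \Omega(e)=\sum_p\int_{\mathbb R}|\Phi_p(s)|\,ds .$$
For $c\neq0$, let $c_*$ be the least nonzero value of $|\sum_{i\in I}c_{i,p}|$ over all $p$ and $I\subseteq\mathcal V$.

**Lemma 3.** *Let $c\in\mathcal B_k$ with $\sum_{i,p}|c_{i,p}|=1$. Put $\alpha=r_{k+1}/r_k$ and $b=\tau c_*/2$. Then $\Omega(e)\ge|c^\top e|$. Moreover, there are functions $\gamma_{\delta,e}:\mathbb R^n\to\mathbb R^n$, depending continuously in the supremum norm on $(\delta,e)\in[0,1]\times\mathbb R^{Nn}$, which satisfy (4) and*
$$\gamma_{\delta,e}(0)=0,\qquad |\gamma_{\delta,e}|\le\tau\delta^\alpha,\qquad \sum_ic_i^\top\gamma_{\delta,e}(e_i)\ge b\,\delta^\alpha\ \text{ if }\ \Omega(e)\ge\delta. \tag{8}$$

**Proof.** For any locally integrable $\varphi$,
$$\sum_ic_{i,p}\int_0^{e_{i,p}}\varphi(s)\,ds=\int_{\mathbb R}\varphi\,\Phi_p\,ds. \tag{9}$$
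The choice $\varphi=1$ gives $\Omega(e)\ge|c^\top e|$. Set $\gamma_{0,e}=0$, and for $\delta>0$ set
$$\big(\gamma_{\delta,e}(x)\big)_p=\frac{\tau\delta^\alpha}{\Omega(e)+\delta}\int_0^{x_p}\Phi_p(s)\,ds .$$
The first two properties in (8) are immediate. Continuity follows from the second one and from the continuity of $e\mapsto\Phi_p$ in $L^1$.

Since $|\Phi_p|\le1$, changing $x_p$ by $\Delta$ changes the $p$-th component by at most
$$\tau\min\{\delta^\alpha,\delta^{\alpha-1}|\Delta|\}\le\tau\min\{\delta,|\Delta|\}^\alpha .$$
If $p$ lies in a block $j\ge k$, then $r_{j+1}/r_j\le\alpha$. As $\delta\le1$, the last bound is at most $\tau|\Delta|^{r_{j+1}/r_j}$. The components in blocks $j<k$ vanish. This proves (4).

Each value of $\Phi_p$ is, up to sign, a subset sum of the $c_{i,p}$. Hence $\Phi_p^2\ge c_*|\Phi_p|$. By (9) with $\varphi=\Phi_p$,
$$\sum_ic_i^\top\gamma_{\delta,e}(e_i)=\frac{\tau\delta^\alpha}{\Omega+\delta}\sum_p\int\Phi_p^2\ \ge\ \tau c_*\delta^\alpha\frac{\Omega}{\Omega+\delta},$$
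which is at least $b\delta^\alpha$ when $\Omega\ge\delta$. ∎

## 5 Partial Homogeneous Upgrades

### 5.1 Necessary Conditions

**Theorem 1.** *Let $S$ be admissible. If $k\in\overline{1,\tilde n}$ and an integer $\ell\ge1$ satisfy $k+\ell\ge1/|\mu|$, then no nonzero vector of $\mathcal B_k$ is orthogonal to $\mathcal K_\ell$. In particular:*

*(a) $|S|\ge N/(\lceil1/|\mu|\rceil-1)>|\mu|N$, and also $|S|\ge N/m-N_y$;*

*(b) $\mu>-1/(\tilde n+d)$;*

*(c) if $|\mu|\ge1/(\tilde n+2)$, then $\mathcal A[\mathcal V\setminus S,S]$ has full row rank.*

**Proof.** Fix an exact upgrade, and suppose that a nonzero $c\in\mathcal B_k$ is orthogonal to $\mathcal K_\ell$. Normalize it as in Lemma 3. Let $u=0$ and $q=0$. All nonlinearities below vanish at the origin, so we may take $x\equiv0$.

*Step 1: a rest point.* Run the system with $\gamma=0$. By exactness, $e$ vanishes on some interval $[t_0-1,\infty)$. Solutions are $C^1$, so (7) gives $v(t_0)=0$. Shift $t_0$ to $0$ and put $w_0=w(0)$.

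*Step 2: escape from rest.* Let $\beta=1/(1-\alpha)=1/|\mu|-k+1$. Then $\alpha\beta+1=\beta$ and $\beta\le\ell+1$. Because $c\perp\mathcal K_\ell$, there is $K>0$ such that, for $t\in[0,1]$ and all $v,\zeta$,
$$|c^\top\exp(Mt)Ev|\le Kt^\ell|v|,\qquad |c^\top(\exp(Mt)-I)\zeta|\le Kt|\zeta|. \tag{10}$$
Choose $\kappa\in(0,1)$ with $b\kappa^\alpha\ge4\beta\kappa$, and put $\delta(t)=\kappa t^\beta$.

Substitute $\gamma_{\delta(t),e}$ for $\gamma(t,\cdot)$ in (6) and (7). This gives an equation for $(w,e)$ with a continuous right-hand side, in which $v=0$ at $(t,w,e)=(0,w_0,0)$. By Peano's theorem there is $h\in(0,1]$ with the following property. For all small $\varepsilon>0$, a solution from $(w_0,\varepsilon c)$ exists on $[0,h]$, stays in a fixed compact set, and has $|v|\le\kappa/K$. Decrease $h$ so that $K\tau h\le b/2$ and $c^\top\exp(Mt)c>0$ on $[0,h]$.

Put $\sigma=c^\top e$, so that $\sigma(0)>\delta(0)$. Suppose that $\sigma\ge\delta$ on $[0,t]$, with $t\le h$. Then $\Omega(e)\ge\delta$ there, and (8) gives $c^\top\Gamma\ge b\delta^\alpha$ and $|\Gamma|\le\tau\delta^\alpha$. Variation of constants and (10) yield
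$$\begin{aligned}
\sigma(t)&=\varepsilon c^\top\exp(Mt)c+\int_0^tc^\top\exp(M(t-s))\big(Ev(s)+\Gamma(s)\big)\,ds\\
&>-\kappa t^{\ell+1}+(b-K\tau h)\int_0^t\delta(s)^\alpha ds\\
&\ge-\kappa t^\beta+\frac{b\kappa^\alpha}{2\beta}t^\beta\ \ge\ \delta(t).
\end{aligned}$$
So $\sigma$ never meets $\delta$ on $[0,h]$. These solutions are uniformly Lipschitz. By the Arzelà–Ascoli theorem, a sequence of them converges, as $\varepsilon\to0$, to a solution from $(w_0,0)$ with $c^\top e(h)\ge\delta(h)>0$.

Along this solution define $\gamma(t,\cdot)=\gamma_{\delta(t),e(t)}$. This function is continuous, satisfies (4), and vanishes at $t=0$. We have thus continued the solution of Step 1 to a state with $e\ne0$.

*Step 3: repetition.* Freeze $\gamma(h,\cdot)$, scale it linearly to zero over one time unit, and return to Step 1. The solution extends by exactness. Repeating this indefinitely produces one $\gamma\in\mathcal H(\mu,\tau)$ and one solution with $e(t)\ne0$ at arbitrarily large times. This contradicts exactness.

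*Step 4: consequences.* Take $k=1$ and $\ell=\lceil1/|\mu|\rceil-1$. Then $\mathcal K_\ell=\mathbb R^{Nn}$, so $\ell n|S|\ge Nn$. This is the first bound in (a).

For the other claims take $k=\tilde n$ and $c=\bar c\otimes\iota$, where $\iota\in\mathbb R^n$ is a unit vector in the last block.

Let $E_0$ select the nodes that lie in $S$ or have a sensor, and put $\mathcal K^0_j=\mathrm{Im}(E_0,\dots,\mathcal L^{j-1}E_0)$. For $j\ge1$, the matrix $M$ maps $\mathcal K^0_j\otimes\mathbb R^n$ into $\mathcal K^0_{j+1}\otimes\mathbb R^n$. Hence $\mathcal K_m\subseteq\mathcal K_m^0\otimes\mathbb R^n$. If $m(|S|+N_y)<N$, a nonzero $\bar c\perp\mathcal K^0_m$ gives a contradiction with $\ell=m$. This completes (a).

Claim (b) is trivial for $d=0$. Otherwise let $\bar c$ be the indicator of a node in $\mathcal V_d$. Then $c\perp\mathcal K_d$, so $\tilde n+d<1/|\mu|$.

For (c), a nonzero left null vector $\bar c$ of $\mathcal A[\mathcal V\setminus S,S]$, extended by zero on $S$, would give $c\perp\mathcal K_2$. ∎

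**Remark 1.** For $k=1$, the theorem says that the controllability index of $(M,E)$ must be less than $1/|\mu|$. Step 2 also shows that, when the condition fails, an arbitrarily small displacement from rest can grow to the fixed size $\delta(h)$.

A second obstruction does not disappear as $\mu\to0$.

**Theorem 2.** *Suppose that there are a nonempty set $W\subseteq\mathcal V\setminus S$ and numbers $\bar c_i$, $i\in W$, such that*
$$\sum_{i\in W}\bar c_ia_{ij}=0\ \text{ for all }j\notin W,\qquad \sum_{i\in I}\bar c_i\ne0\ \text{ for all nonempty }I\subseteq W. \tag{11}$$
*Then $S$ is not admissible for any $\mu\in(-1/\tilde n,0)$ and $\tau>0$.*

**Proof.** Put $c_{i,p}=\bar c_i$ for $i\in W$ and all $p$, and $c_{i,p}=0$ otherwise. Normalize $c$ and apply Lemma 3 with $k=1$, so that $\alpha=1+\mu$.

By the second condition in (11), $|\Phi_p(s)|\ge c_*$ whenever $s$ lies strictly between $0$ and some $e_{i,p}$ with $i\in W$. Hence $\Omega(e)\ge c_*\max_{i\in W}|e_i|$. By the first condition, $c^\top Me$ depends only on the errors in $W$. Thus $|c^\top Me|\le K\Omega(e)$ for some $K$. Also $c^\top E=0$.

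Suppose an exact upgrade exists, and start at a rest point as in Step 1 above. Use $\gamma_{\delta,e}$ with $\delta=\min\{1,\Omega(e)\}$. In a fixed neighborhood of $e=0$, the variable $\sigma=c^\top e$ satisfies
$$\dot\sigma\ge b\Omega^\alpha-K\Omega\ge\tfrac b2\Omega^\alpha\ge\tfrac b2|\sigma|^\alpha .$$
Solutions from $(w_0,\varepsilon c)$ therefore satisfy $\sigma(t)\ge(|\mu|bt/2)^{1/|\mu|}$ on an interval $[0,h]$ independent of small $\varepsilon>0$. The limit $\varepsilon\to0$ and Step 3 give a contradiction as before. ∎

**Corollary 1.** *Let the graph be bidirectional, and let the edges leaving any one node have distinct weights. Then a single node can be admissible only if the graph is a path and the node is one of its ends.*

**Proof.** Otherwise some layer has at least two nodes. Let $\mathcal V_l$ be the first such layer, let $\mathcal V_{l-1}=\{j\}$, and let $W$ be the union of the layers from $l$ on. Only $j$ sends into $W$ from outside. The vector $a=(a_{ij})_{i\in W}$ has two distinct nonzero entries, so it is not parallel to an indicator vector. Each equation $\sum_{i\in I}\bar c_i=0$, $I\neq\emptyset$, thus defines a proper subspace of $a^\perp$. A vector of $a^\perp$ outside these finitely many subspaces satisfies (11). ∎

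### 5.2 Fixed-Time Design and Robustness

The upgraded nodes have to learn $x$. The next assumption describes the sensors they can draw on.

**Assumption 2.**

(i) $\ker C_S\subseteq\ker H_iC_i$ for every legacy node $i\notin\mathcal V^*_{d^*}$.

(ii) If $C_Sx=0$ and $CH_iC_ix=0$ for every legacy node $i$, then $Cx=0$.

It holds if $\ker C_S=\ker C$. It also holds if all legacy sensors lie in the last layer $\mathcal V^*_{d^*}$ and satisfy
$$\operatorname{rank}C_iH_iC_i=\operatorname{rank}C_i, \tag{12}$$
as they do for $H_i=-P_iC_i^\top$ with $P_i\succ0$. In the second case, the nodes of $S$ need no sensors.

**Theorem 3.** *Let $S$ be layered, let Assumption 2 hold, and let*
$$-\frac1{\tilde n+\max\{d,d^*\}}<\mu<0 .$$
*For every $\tau>0$ there is an exact upgrade on $S$ that uses only pooled data and has $n(N-|S|+1)$ internal states. Uniformly in $u$ and in $\gamma\in\mathcal H(\mu,\tau)$, the error system, including the error of the internal state, is fixed-time stable for $q=0$ and ISS with respect to $q$.*

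**Proof.** The upgrade estimates the plant together with the legacy nodes, and then steers $e$ to zero. Put $G=\tilde n+\max\{d,d^*\}$.

*Step 1: shifted grades.* Suppose that the blocks $\zeta^k$ of an error vector in $\mathbb R^n$ get the grades $k+s$, where $0\le s\le G-\tilde n$. For $j\le k$ we have $r_{k+s+1}/r_{j+s}\le r_{k+1}/r_j<1$. Therefore
$$|\zeta^j|^{r_{k+1}/r_j}\le|\zeta^j|+|\zeta^j|^{r_{k+s+1}/r_{j+s}} .$$
By (4), the increment $\gamma(t,x+\zeta)-\gamma(t,x)$ satisfies a bound of the form (2), for every such shift $s$.

*Step 2: the internal observer.* The internal state consists of $\bar x$ and of one vector $\bar x_i$ for each legacy node. Put $\bar x_j=\hat x_j$ for $j\in S$, and let
$$\begin{aligned}
\dot{\bar x}&=A\bar x+Bu+\gamma(t,\bar x)+\phi_0,\\
\dot{\bar x}_i&=(A+H_iC_i)\bar x_i+Bu+\gamma(t,\bar x_i)-\pi_i+\nu\sum_ja_{ij}(\bar x_j-\bar x_i)+\phi_i .
\end{aligned}$$
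Here $\pi_i$ replaces the unavailable signal $H_iy_i$. For $i\in\mathcal V^*_{d^*}$, take $\pi_i=H_iC_i\bar x$. For other legacy nodes, Assumption 2(i) gives a matrix $R_i$ with $H_iC_i=R_iC_S$, and we take $\pi_i=R_iy_S$.

Let $z$ collect $\tilde x=\bar x-x$ and the errors $\tilde x_i=\bar x_i-\hat x_i$, $i\notin S$. The pooled data give
$$Qz=\big((\tilde x_i)_{i\in\mathcal V_1^*},\,C_S\tilde x\big)$$
up to the noise $q_y$. Assign the grade $k+l-1$ to $\tilde x_i^k$ for $i\in\mathcal V^*_l$, and the grade $k+d^*$ to $\tilde x^k$.

A node in $\mathcal V_l^*$ receives only from layers of index at most $l+1$. So a linear term in $\dot z$ depends on grades at most one above that of its row. The terms exactly one grade above form a graded matrix $J$. They are:

- $A_0\tilde x$ and $A_0\tilde x_i$;
- $\nu a_{ij}\tilde x_j$ for $i\in\mathcal V^*_l$ and $j\in\mathcal V^*_{l+1}$;
- the first block of $-H_iC_i\tilde x$ for legacy nodes $i\in\mathcal V^*_{d^*}$.

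By Step 1, all remaining terms other than the injections satisfy (2), with $\varpi$ linear in $q$.

Since $J$ is nilpotent, $(J,Q)$ is observable if $Jz=0$ and $Qz=0$ imply $z=0$. Under these equations, $\tilde x_i=0$ on $\mathcal V_1^*$, and the column rank condition extends this layer by layer to all legacy nodes. The rows of the last layer then give $CH_iC_i\tilde x=0$ there. Together with $C_S\tilde x=0$, Assumption 2 yields $\tilde x^1=0$. Finally, $A_0\tilde x=0$ gives $\tilde x^k=0$ for $k\ge2$.

Lemma 2 now provides continuous injections $\phi_0,\phi_i$ that make the $z$-system ISS with respect to $q$ and fixed-time stable for $q=0$.

*Step 3: steering the legacy nodes.* In (7), assign the grade $k+d-l$ to $e_i^k$ for $i\in\mathcal V_l$. Let $\mathcal N$ keep the entries $a_{ij}$ with $i\in\mathcal V_{l+1}$ and $j\in\mathcal V_l$ for some $l$. Then
$$J'=I_N\otimes A_0+\nu\,\mathcal N\otimes I_n$$
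is graded. A node in $\mathcal V_l$ receives only from layers of index at least $l-1$. By this fact and Step 1, $(M-J')e+\Gamma+Dq$ satisfies (2).

Suppose that $c^\top J'=0$ and $c^\top E=0$. Then $c_j=0$ on $\mathcal V_0$, and
$$c_j^\top A_0+\nu\sum_{i\in\mathcal V_{l+1}}a_{ij}c_i^\top=0,\qquad j\in\mathcal V_l .$$
The row rank condition gives $c=0$ by induction on $l$. So $(J',E)$ is controllable. Take $\phi$ from Lemma 2 and set
$$v=\phi(\bar e),\qquad \bar e_i=\bar x_i-\bar x .$$
The difference $\eta=\bar e-e$ is linear in $z$.

*Step 4: the cascade.* The $(z,e)$-system is a cascade of ISS systems, hence ISS. For $q=0$, the error $z$ vanishes after a fixed time. From then on $\eta=0$, and $e$ vanishes after a further fixed time. By (4), $\gamma$ grows at most linearly in $x$, so $x$ does not escape in finite time. All states are linear in $(x,z,e)$, so every maximal solution is complete. ∎

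**Remark 2.** For $|S|=1$ there is nothing to pool, and the design uses only the original links and messages. For larger sets, pooling requires communication among the upgraded nodes. The legacy protocol is unchanged in both cases.

### 5.3 Sharpness

In the next two corollaries, necessity holds for all upgrades of Definition 2, and sufficiency is achieved with pooled data.

**Corollary 2.** *Let the graph be bidirectional.*

*(a) A layered set satisfying Assumption 2 is admissible if and only if $\mu>-1/(\tilde n+d)$.*

*(b) If $|\mu|\ge1/(\tilde n+1)$, then $\mathcal V$ is the only admissible set.*

*(c) If $1/(\tilde n+2)\le|\mu|<1/(\tilde n+1)$ and the legacy nodes satisfy (12), then $S$ is admissible if and only if $\mathcal A[\mathcal V\setminus S,S]$ has full row rank.*

**Proof.** Necessity is Theorem 1(b) and (c). Sufficiency is Theorem 3 with $d^*=d$. In (c), full row rank implies $d\le1$, so $S$ is layered and all legacy nodes lie in the last layer. ∎

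**Corollary 3.** *Let $N_{\min}$ be the least size of an admissible set. On a bidirectional path or a directed cycle, with any positive weights and any sensor placement satisfying Assumption 1,*
$$\max\Big\{\frac N{m+\tilde n-1},\ \frac Nm-N_y\Big\}\ \le\ N_{\min}\ \le\ \Big\lceil\frac Nm\Big\rceil+\operatorname{rank}C .$$
*On a bidirectional $N_1\times N_2$ grid with $N_1\le N_2$, the same holds with $N_1\lceil N_2/m\rceil$ in place of $\lceil N/m\rceil$. Hence, for fixed $n$, $\tilde n$ and $\mu$, if $\tilde n=1$ or $N_y=o(N)$, then on these graphs*
$$\lim_{N\to\infty}\frac{N_{\min}}N=\frac1{\lceil1/|\mu|\rceil-\tilde n}.$$

**Proof.** The lower bound is Theorem 1(a).

Cut the path into $\lceil N/m\rceil$ consecutive segments of at most $m$ nodes. Let $S$ contain the left ends of the odd-numbered segments and the right ends of the even-numbered ones. Then $d\le m-1$, and each node has at most one neighbor in the next layer. The rows of $\mathcal A[\mathcal V_{l+1},\mathcal V_l]$ are thus nonzero with disjoint supports, and so are the columns of $\mathcal A[\mathcal V_l,\mathcal V_{l+1}]$. Hence $S$ is layered.

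On the grid, repeat this pattern in each of the $N_1$ rows. On the directed cycle, take the first node of each segment. The same argument shows that these sets are layered, with $d,d^*\le m-1$. In all cases $\tilde n+\max\{d,d^*\}<1/|\mu|$.

Finally, choose at most $\operatorname{rank}C$ further nodes whose output rows span those of $C$. They apply $v_i=0$ and only add their outputs to the pool. The proof of Theorem 3 applies with these outputs appended to $y_S$, and Assumption 2 then holds. ∎

## 6 Examples

### 6.1 On a Fully Upgraded Network

The simulation of Li et al. (2024) has $\operatorname{rank}C=n=3$, so $\tilde n=1$, and it uses $\mu=-0.65$. By Theorem 1(b), an upgrade that is exact on a class of this degree has $d=0$. Modifying every node, as they do, is unavoidable for that class on any graph.

### 6.2 On a Path with a Remote Sensor

Let $A$ be a triple integrator, observed over a bidirectional path of four nodes. Only node 4 has a sensor. It measures the first state, and $C_4H_4\ne0$. Upgrade only node 1, so that $\tilde n=d=3$. By Corollary 2(a), an exact upgrade exists if and only if $\mu>-1/6$. In that range, one node without a sensor makes all four estimates exact in fixed time, using the original messages.

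### 6.3 On a Star

Let $n=1$ and $A=0$. Let the center of a bidirectional star, node 1, be the only node that measures $x$, and let the weights $a_{i1}$ be distinct.

For $\gamma=0$, the leaves obey $\dot e_i=\nu a_{i1}(e_1-e_i)$. This system is controllable from the center, which knows all the errors. The controller canonical form and Lemma 2, with any degree in $(-1/N,0)$, give a fixed-time upgrade at the center alone.

For the Hölder class, any two legacy leaves $i,j$ satisfy (11) with $\bar c_i=a_{j1}$ and $\bar c_j=-a_{i1}$. So at most one leaf may remain a legacy node. The required number of upgraded nodes jumps from $1$ to at least $N-2$, for every $\mu\in(-1,0)$ and every $\tau>0$.

## 7 Conclusion

A continuous upgrade that gives finite-time estimation over a Hölder class of degree $\mu$ must modify more than a fraction $|\mu|$ of the nodes. With pooled data, the exact range of degrees is $\mu>-1/(\tilde n+d)$ for layered sets on bidirectional graphs under Assumption 2. We have not characterized the admissible sets that are not layered when $|\mu|<1/(\tilde n+2)$, nor the cost of forbidding pooling. The lower bounds concern upgrades that serve the whole class, and a single nonlinearity known in advance may need fewer nodes.

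## Appendix. Proof of Lemma 2

*Reduction to chains.* Delete dependent columns of $E$ and dependent rows of $Q$. The controller form of Luenberger (1967) is built from a basis of vectors $J^iE_a$, where $E_a$ are the columns of $E$. Its coordinates are certain dual basis functionals multiplied by powers of $J$. Each such vector and functional is supported on one grade, so the change of coordinates respects the grading. It preserves (2) up to constants.

In these coordinates $J=J_0+EF$, where $J_0$ is a direct sum of chains with consecutive grades, and the last coordinate vectors of the chains span $\mathrm{Im}E$. By duality, in the observable case $J=J_0+FQ$, and $Qz$ determines the first coordinates of the chains.

Apply Lemma 1(a) to each chain. This gives a field $f$, stable in the bi-limit, such that $f(z)-Jz$ lies in $\mathrm{Im}E$ (resp., depends only on $Qz$).

*A robust Lyapunov inequality.* Put $\lambda(\rho)=\max\{\rho^\mu,\rho\}$. For $g\le G+1$, the function $\rho\lambda(\rho)^{g-1}$ increases from $0$ to $\infty$. Let $T_\rho$ multiply grade $g$ by this number. Each $z\ne0$ is uniquely $T_\rho\zeta$ with $|\zeta|=1$. Take $V$ and $p$ from Lemma 1(b), and set
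$$f_\rho(\zeta)=\lambda^{-1}T_\rho^{-1}f(T_\rho\zeta),\qquad D_\rho(\zeta)=\rho^{-p}\nabla V(T_\rho\zeta)T_\rho .$$
Both extend continuously to $\rho\in[0,\infty]$, and $D_\rho f_\rho<0$ on the compact set $[0,\infty]\times\{|\zeta|=1\}$. By uniform continuity there are $\epsilon,c_1>0$ such that
$$\nabla V(z)\big(f(z+\bar\eta)+\bar\psi\big)\le-c_1\rho^p\lambda \tag{13}$$
whenever $|\bar\eta^{(g)}|\le\epsilon\rho\lambda^{g-1}$ and $|\bar\psi^{(g)}|\le\epsilon\rho\lambda^g$ for all $g$. Moreover,
$$V(z)=\rho^p\int_0^1D_\rho(s\zeta)\zeta\,ds\le c_2\rho^p .$$

*Scaling.* For $L\ge1$, let $\Lambda$ multiply grade $g$ by $L^{g-1}$, and put $f^L(z)=L\Lambda f(\Lambda^{-1}z)$. We have $L\Lambda J\Lambda^{-1}=J$, and $\Lambda$ preserves $\mathrm{Im}E$ and $\ker Q$. So a continuous $\phi$ is defined by $E\phi(z)=f^L(z)-Jz$ (resp., $\phi(Qz)=f^L(z)-Jz$).

In the observable case, replace $\eta$ by $Q^+\eta$, where $Q^+$ is a right inverse of $Q$. In both cases $\bar z=\Lambda^{-1}z$ satisfies
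$$\dot{\bar z}=L\big(f(\bar z+\bar\eta)+\bar\psi\big),\qquad \bar\eta=\Lambda^{-1}\eta,\qquad\bar\psi=L^{-1}\Lambda^{-1}(\psi-J\eta).$$
Write $\bar z=T_\rho\zeta$ with $|\zeta|=1$. For $j\le g$, both $|\bar z^{(j)}|$ and $|\bar z^{(j)}|^{r_{g+1}/r_j}$ are at most $\rho\lambda^g$. Hence (2) gives
$$|\bar\psi^{(g)}|\le\frac{2KG}L\,\rho\lambda^g+c_3\big(|\eta|+|\varpi|\big).$$
Choose $L\ge\max\{1,4KG/\epsilon\}$. There is then a class-$\mathcal K_\infty$ function $\chi$ such that (13) applies whenever $\rho\ge\chi(|\eta|+|\varpi|)$. In that region,
$$\frac{d}{dt}V(\bar z)\le-c_4\max\big\{V(\bar z)^{1+\mu/p},\,V(\bar z)^{1+1/p}\big\}$$
for some $c_4>0$. This proves ISS. For zero inputs, the settling time is at most $(p/|\mu|+p)/c_4$. ∎

## References

Aldana-López, R., Gómez-Gutiérrez, D., Usai, E. & Haimovich, H. (2025), 'Exact leader estimation: a new approach for distributed differentiation', arXiv:2502.09529.

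Andrieu, V., Praly, L. & Astolfi, A. (2008), 'Homogeneous approximation, recursive observer design, and output feedback', *SIAM J. Control Optim.* 47(4), 1814–1850.

Bernard, P., Praly, L. & Andrieu, V. (2017), 'Observers for a non-Lipschitz triangular form', *Automatica* 82, 301–313.

de Heij, V. et al. (2025), 'Distributed prescribed-time observer for nonlinear systems in block-triangular form', arXiv:2502.02669.

Ge, P. et al. (2023), 'Fixed-time convergent distributed observer design of linear systems: a kernel-based approach', *IEEE Trans. Automat. Control* 68; arXiv:2110.12263.

Han, W., Trentelman, H. L., Wang, Z. & Shen, Y. (2019), 'A simple approach to distributed observer design for linear systems', *IEEE Trans. Automat. Control* 64(1).

Kim, T., Shim, H. & Cho, D. D. (2016), 'Distributed Luenberger observer design', *IEEE Conference on Decision and Control*.

Li, M., Polyakov, A., Wang, S. & Zheng, G. (2024), 'Homogeneous distributed observers for quasilinear systems', arXiv:2407.05763.

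Luenberger, D. G. (1967), 'Canonical forms for linear multivariable systems', *IEEE Trans. Automat. Control* 12(3).

Monshizadeh, N., Zhang, S. & Camlibel, M. K. (2014), 'Zero forcing sets and controllability of dynamical systems defined on graphs', *IEEE Trans. Automat. Control* 59(9).

Park, S. & Martins, N. C. (2017), 'Design of distributed LTI observers for state omniscience', *IEEE Trans. Automat. Control* 62(2).

Silm, H., Ushirobira, R., Efimov, D., Richard, J.-P. & Michiels, W. (2019), 'A note on distributed finite-time observers', *IEEE Trans. Automat. Control* 64(2).

Sontag, E. D. (1989), 'Smooth stabilization implies coprime factorization', *IEEE Trans. Automat. Control* 34(4).

Sun, Y., Li, W., Shi, H., Zhao, D. & Azaele, S. (2019), 'Finite-time and fixed-time consensus of multiagent networks with pinning control and noise perturbation', *SIAM J. Appl. Math.* 79(1), 111–130.

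Wang, L. & Morse, A. S. (2018), 'A distributed observer for a time-invariant linear system', *IEEE Trans. Automat. Control* 63(7); arXiv:1609.05800.

Wang, S., Polyakov, A. & Zheng, G. (2021), 'Generalized homogenization of linear observers: theory and experiment', *Int. J. Robust Nonlinear Control* 31.

Xie, L.-L. & Guo, L. (2000), 'How much uncertainty can be dealt with by feedback?', *IEEE Trans. Automat. Control* 45(12).

Zhang, S., Cao, M. & Camlibel, M. K. (2014), 'Upper and lower bounds for controllable subspaces of networks of diffusively coupled agents', *IEEE Trans. Automat. Control* 59(3).
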